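# Decentralized Nonconvex Optimization Is Multiscale Mean Estimation, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods for heavy-tailed noise are built around a gradient estimator, yet a lower bound for estimation does not by itself limit optimization. We show that it does once estimation is measured at every level of heterogeneity. Consider $n\ge2$ agents with $L$-smooth local objectives, initial gap $\Delta$, and independent gradient noise from arbitrary classes closed under contractive linear combinations. Let $\mathrm{Est}(\varepsilon;r)$ be the cost of refining, to accuracy $\varepsilon$, the average of $n$ local means that lie within distance $r$ of it. In the worst case over the dimension, the minimax cost of finding an $\varepsilon$-stationary point is

$$\sup_{r\ge\varepsilon}\Big(1+\frac{L\Delta}{r\varepsilon}\Big)\mathrm{Est}(\varepsilon;r),$$

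up to logarithmic factors in the cost and the accuracy, for $\varepsilon$ below $\sqrt{L\Delta}$ by a logarithmic factor. The formula covers all randomized protocols, including those with local updates. It holds for any pricing of rounds that end in a full exchange of information. It also holds for wall-clock time on any network with symmetric delays, fixed agent speeds, and unrestricted message sizes. For centered noise with a bounded $p$-th moment, $1<p\le2$, we evaluate it under partial participation and under asynchrony.

## 1 Introduction

Agents in a decentralized system spend their resources learning the average of their gradients. Heavy tails make each local gradient hard to estimate. Heterogeneity prevents one agent from standing in for another, and slow agents or links make some gradients more expensive than others.

Anonymous (2026) isolate the first difficulty. They find the optimal bias–MSE trade-off for a fixed batch and build a local-update method, CRAFT, on an estimator that attains it. They stress that their lower bound concerns estimation and does not bound optimization or communication. As their Appendix C.3 explains, an algorithm may also use what it learned from earlier queries.

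This obstacle is real. With $n$ noiseless heterogeneous agents, estimating the average gradient from scratch takes order $n$ queries, but variance reduction spends only $\sqrt n$ per step (Fang et al., 2018). The optimal cost is therefore not the number of steps times the cost of one estimate. This leaves a basic question: *is there a statistical problem whose cost determines the cost of decentralized optimization, whatever the noise and the system?*

**Contributions.** The answer is mean estimation with the spread of the local means as a parameter.

1. **A transfer theorem for lower bounds.** Every estimation lower bound at spread $r$ becomes an optimization lower bound about $1+L\Delta/(r\varepsilon)$ times as large. Noise must be independent across agents and satisfy one closure condition. The price of a round is arbitrary (Theorem 1).
2. **A matching method.** Normalized descent on a binary tree of gradient differences attains the largest of these bounds, up to logarithms in cost and accuracy. It uses no local model updates, so they cannot gain more than these logarithms on this problem class (Theorem 2).
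3. **Peer-to-peer networks.** The same formula gives the optimal time on any network with symmetric delays and unrestricted message sizes, with one further factor $\log n$ (Theorem 3).
4. **Explicit rates under heavy tails.** We determine, up to logarithms, the round complexity under partial participation and the time complexity under asynchrony. In the latter, the noise term that multiplies $L\Delta/\varepsilon^2$ depends on the power mean of order $(p-1)/p$ of the computation times (Corollaries 1 and 2).

**Related work.** Lower bounds for nonconvex optimization descend from the chain of Carmon et al. (2020). Arjevani et al. (2023) added bounded-variance noise and observed that the iteration and estimation costs multiply in that model. Separate constructions treat heavy tails (Zhang et al., 2020), networks (Lu & De Sa, 2021; Wang et al., 2026), and asynchrony (Tyurin & Richtárik, 2023; 2024).

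The closest lower bound is that of Peng et al. (2026). They prove the $\sqrt n$ rate for individually smooth finite sums using hidden stages joined by flat gates. Our chain has this form too, but its stages come from an arbitrary estimation problem. Dividing a hard function between groups of agents follows Arjevani & Shamir (2015).

Our method adapts nested and tree-based variance reduction (Zhou et al., 2018; Arora et al., 2023). The new point is that this scheme is near-optimal for all the noise models and systems above.

## 2 Problem Setting

There are $n\ge2$ agents. They start at the origin and minimize $f=\frac1n\sum_i f_i$ on $\mathbb R^d$, where $d$ is unrestricted. A protocol *solves* a problem if its output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. The letter $C$ denotes universal constants.

### 2.1 Assumptions

**Assumption 1 (Objectives).** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$. We allow $\zeta=\infty$.

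**Assumption 2 (Oracles).** Agent $i$ has a known nonempty class $\mathcal N_i$ of laws on Euclidean spaces. A query at $x$ returns $\nabla f_i(x)+\xi$, where $\xi$ is drawn independently from an unknown law $P_{i,x}\in\mathcal N_i$ that is measurable in $x$.

**Assumption 3 (Closure).** If $\xi^1,\dots,\xi^k$ are independent with laws in $\mathcal N_i$, and $A_1,\dots,A_k$ are linear maps into a common space with $\sum_l\|A_l\|\le1$, then the law of $\sum_lA_l\xi^l$ is in $\mathcal N_i$.

By Minkowski's inequality, Assumption 3 holds for centered noise with $\mathbb E\|\xi\|^p\le\sigma^p$. It also holds for centered noise with any Orlicz-norm bound, for the symmetric members of these classes, and for centered Gaussian noise with bounds on the trace and operator norm of its covariance. Noise with bounded bias and MSE qualifies, as do exact gradients. Different agents may have different classes.

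### 2.2 Rounds, local updates, and cost

At the start of a round, the protocol uses the shared history and shared random coins to choose $h\in\mathbb Z_{\ge0}^n$. Agent $i$ then makes $h_i$ queries, each of which may depend on its own earlier replies. This permits arbitrary local updates. All information is shared when the round ends.

The round costs $c(h)\in[0,\infty]$, where $c$ is any function with $c(0)=0$. For example, $c(h)=\sum_ih_i$ counts samples. The cost of a protocol is its worst-case total.

Let $\mathrm{Opt}(\varepsilon)$ be the supremum, over finite families of problems in a common dimension, of the infimal cost of a protocol that solves every member. Define $\mathrm{Opt}_M(\varepsilon)$ in the same way for protocols that make at most $M$ queries.

Finite families let us use the minimax theorem without regularity conditions on the noise. Our lower bounds then also hold for protocols that must solve the whole class. Our upper bound is a reduction, so estimators valid on the whole class give an optimizer valid on the whole class.

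## 3 Multiscale Gradient Estimation

An *estimation instance* gives agent $i$ a vector $\mu_i$ and a law $P_i\in\mathcal N_i$. Each query of agent $i$ returns $\mu_i+\xi$ with a fresh $\xi\sim P_i$. Write $\bar\mu=\frac1n\sum_i\mu_i$, and consider instances with

$$\|\bar\mu\|\le8\delta,\qquad \max_i\|\mu_i-\bar\mu\|\le r. \tag{1}$$

We call $r$ the *spread*. Let $\mathrm{Est}(\delta;r)$ be the cost of producing $\hat\mu$ with $\Pr(\|\hat\mu-\bar\mu\|\le\delta)\ge2/3$. Rounds are priced by $c$, and we again take the supremum over finite families. Define

$$\Gamma(\delta):=\sup_{\delta\le r\le\zeta}\Big(1+\frac{L\Delta}{r\delta}\Big)\mathrm{Est}(\delta;r). \tag{2}$$

**Theorem 1 (Estimation lower bounds transfer to optimization).** *Under Assumptions 1–3, let $M\ge2$ and $\delta=C\varepsilon\sqrt{\log M}$, where $C$ is a sufficiently large universal constant. If $\delta\le\min\{\zeta,\sqrt{L\Delta}\}$, then for every cost function $c$,*

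$$\mathrm{Opt}_M(\varepsilon)\ge\Gamma(\delta)/120 .$$

The proof is in Appendices A and B. The weight in (2) has a simple source. Over a distance $r/L$, each local gradient can change by $r$ while the objective falls by only $r\delta/L$. A function with gap $\Delta$ therefore has room for $L\Delta/(r\delta)$ unrelated estimation problems of spread $r$. The proof forces a protocol to solve them in order.

**Relation to bias and MSE.** Suppose agent $i$ has a fixed-batch estimator with bias $b_i$ and MSE $q_i$. The average of these estimators has MSE at most $(\frac1n\sum_i b_i)^2+\frac1{n^2}\sum_i q_i$, so bias–MSE guarantees give upper bounds on $\mathrm{Est}$. Polyanskiy & Wu (2019) study when such averages are optimal for scalar functionals. Leaving an agent unqueried is the extreme point of this trade-off: it costs nothing and incurs a local bias of order $r$.

## 4 Normalized Descent on a Tree of Differences

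The subroutine $\mathrm{Refine}(r)$ applies an optimal estimator for (1) at successively finer scales. On an instance of spread at most $r$, it returns a point within $3\delta$ of $\bar\mu$ with high probability (Lemma 3). Below, $G_i(x)$ denotes a fresh reply of agent $i$ at $x$, and $0/\|0\|:=0$.

**Algorithm 1.** Let $K=2^J$ be the power of two in $[8L\Delta/\varepsilon^2,\,16L\Delta/\varepsilon^2)$. Set $\eta=\varepsilon/(2L)$ and $\delta=\varepsilon/(48(J+1))$.

1. Set $x_0=0$. Obtain $v_0$ by running $\mathrm{Refine}(\zeta)$ on the samples $G_i(x_0)$.
2. For $t=1,\dots,K-1$:
   - Set $x_t=x_{t-1}-\eta\,v_{t-1}/\|v_{t-1}\|$.
   - Let $2^j$ be the largest power of two dividing $t$. Put $t'=t-2^j$ and $r_j=\min\{\zeta,2^{j-1}\varepsilon\}$.
   - Obtain $y_t$ by running $\mathrm{Refine}(r_j)$ on the samples $\frac12(G_i(x_t)-G_i(x_{t'}))$.
   - Set $v_t=v_{t'}+2y_t$.
3. Output a uniformly random iterate.

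**Theorem 2 (Matching guarantee).** *Under Assumptions 1–3, let $\varepsilon\le\min\{\zeta,\sqrt{L\Delta}\}$. With $J$ and $\delta$ as in Algorithm 1, for every cost function $c$,*

$$\mathrm{Opt}(\varepsilon)\le CJ^2\,\Gamma(\delta).$$

The proof is in Appendix C. The two replies in a difference have independent noise, so no sample is reused. Taking differences removes the slowly varying part of the heterogeneity, and Assumption 3 keeps the noise in its class.

Theorems 1 and 2 evaluate $\Gamma$ at accuracies that differ by logarithmic factors. When $\Gamma$ varies polynomially with the accuracy, the two costs also differ only by logarithmic factors.

## 5 Communication and Time Complexity

We now drop rounds and global sharing. Let $\mathrm{dist}$ be the shortest-path metric of a connected network with symmetric delays. Messages may have any size. Agent $i$ runs one query at a time and receives the reply $\tau_i>0$ time units after launching it. An action of agent $u$ at time $t$ may depend on shared coins and on the replies delivered to each agent $i$ by time $t-\mathrm{dist}(u,i)$. A designated agent produces the output at a deadline. Define $\mathrm{Time}$ and $\mathrm{Time}_M$ like $\mathrm{Opt}$ and $\mathrm{Opt}_M$, with the deadline as the cost.

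Let $R$ be the least radius of a closed ball, centered at an agent, that contains at least $n/4$ agents. Let $o$ be its center, put $\rho_i=\mathrm{dist}(o,i)$, and define

$$c(h):=\max_{i:\,h_i>0}(\rho_i+\tau_ih_i). \tag{3}$$

**Theorem 3 (Peer-to-peer networks).** *Define $\Gamma$ using the cost (3). Under the conditions of Theorem 1, $\mathrm{Time}_M(\varepsilon)\ge\Gamma(\delta)/(C\log n)$. Under the conditions of Theorem 2, $\mathrm{Time}(\varepsilon)\le CJ^2\Gamma(\delta)$. In each bound, $\delta$ is as in the corresponding theorem.*

For the two corollaries, every $\mathcal N_i$ is the class of centered laws with $\mathbb E\|\xi\|^p\le\sigma^p$, where $1<p\le2$. Put

$$N:=(\sigma/\varepsilon)^{p/(p-1)}.$$

Let $M\ge2$ bound the number of queries that the displayed budget can buy, and assume $C\varepsilon\sqrt{\log M}\le\min\{\zeta,\sqrt{L\Delta}\}$. The notation $\widetilde\Theta$ hides constants and powers of $\log(nML\Delta/\varepsilon^2)$ that depend only on $p$.

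**Corollary 1 (Partial participation).** *Suppose that in each round the protocol selects at most $s\le n$ agents, each of which makes at most $H$ queries. Let $n_*=\min\{n,\zeta^2/\varepsilon^2\}$. The minimax number of rounds is*

$$\widetilde\Theta\left(\frac{n_*}{s}+\frac{L\Delta}{\varepsilon^2}\Big[1+\frac{\sqrt{n_*}}{s}+\frac{N}{sH}\Big]\right).$$

Neither endpoint of the supremum in (2) suffices. Take $s=H=1$, $\sigma=0$ and $\zeta=\infty$. The endpoints give $L\Delta/\varepsilon^2$ and $n$, whereas $r\asymp\sqrt n\,\varepsilon$ gives $\sqrt n\,L\Delta/\varepsilon^2$. This case recovers the bound of Peng et al. (2026) up to logarithms.

For $a>0$, write $\mathsf P_a(z)=(\frac1n\sum_iz_i^a)^{1/a}$ for the power mean.

**Corollary 2 (Asynchronous networks).** *For $\zeta=\infty$, the minimax time is*

$$\widetilde\Theta\left(\max_i(\rho_i+\tau_i)+\frac Nn\mathsf P_{p-1}(\tau)+\frac{L\Delta}{\varepsilon^2}\Big[\mathsf P_1(\rho+\tau)+\frac Nn\mathsf P_{(p-1)/p}(\tau)\Big]\right).$$

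Table 1: The coefficient of $L\Delta/\varepsilon^2$ in the optimal time with heterogeneous objectives, up to logarithms.

| Result | Smoothness | Noise | Lower bound covers | Coefficient |
|---|---|---|---|---|
| Tyurin & Richtárik (2024) | $f$ only | $p=2$ | zero-respecting methods | $\max_i(\rho_i+\tau_i)+\frac Nn\mathsf P_1(\tau)$ |
| Corollary 2 | every $f_i$ | $1<p\le2$ | all randomized methods | $\mathsf P_1(\rho+\tau)+\frac Nn\mathsf P_{(p-1)/p}(\tau)$ |

**Comparison with related guarantees.** The rows of Table 1 make different smoothness assumptions, so they do not conflict. At $p=2$, local smoothness replaces the slowest agent by the average agent, and the arithmetic mean of the $\tau_i$ by $(\frac1n\sum_i\sqrt{\tau_i})^2$. With a single straggler, each replacement gains up to a factor $n$. The arithmetic mean survives only in the initial term. Tyurin (2026) examines whether this dependence can be improved under other additional assumptions.

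## 6 Discussion and Conclusion

Under Assumptions 1–3, the complexity of a new noise model or computing system can be found, up to logarithms, by solving a static estimation problem. Information from earlier queries does help, and the weight $L\Delta/(r\varepsilon)$ measures how much.

The results have limits. Unlike the upper bound of Anonymous (2026), they need independent noise across agents. They do not cover bandwidth limits, function-value oracles, reuse of one noise sample at several points, or additional Hessian similarity. They also exclude heterogeneity below the target accuracy, where local updates can save communication. We have not determined which logarithmic factors are necessary.

## A A Stage That Resists Repeated Guessing

An optimizer can test a new candidate at every query. We therefore need an estimation problem that stays hard when many guesses are allowed.

Fix $r\in[\delta,\zeta]$ and $0<B<\mathrm{Est}(\delta;r)$. Set

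$$\lambda=\frac r\delta,\quad M'=M+1,\quad k=\lceil20\log(4M')\rceil,\quad T=\max\Big\{1,\Big\lfloor\frac{L\Delta}{r\delta}\Big\rfloor\Big\},\quad D=400nM'T^2 .$$

Note that $T\ge\frac13(1+L\Delta/(r\delta))$.

There is a finite family satisfying (1) on which no protocol of cost at most $B$ has success probability at least $2/3$ for every member. The success vectors of these randomized protocols form a convex set. Separating it from $[2/3,\infty)^{\text{family}}$ gives a prior under which every such protocol succeeds with probability at most $2/3$.

Fix sets of agents $A,A'$, each of size at least $n/8$. A *stage* consists of $k$ independent instances $(\mu_i^l,P_i^l)_i$ from this prior and two independent uniform *keys* $\kappa,\kappa'\in[D]$. With $e_1,\dots,e_D$ the standard basis of $\mathbb R^D$, define

$$u_i=\Big(\frac{(\mu_i^1,\dots,\mu_i^k)}{\delta\sqrt k},\ \frac{n\mathbf 1_{i\in A}}{|A|}e_\kappa,\ \frac{n\mathbf 1_{i\in A'}}{|A'|}e_{\kappa'}\Big),\qquad \nu_i=\Big(\frac{(\xi_i^1,\dots,\xi_i^k)}{\delta\sqrt k},0,0\Big),$$

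where the $\xi_i^l\sim P_i^l$ are independent. A *stage sample* of agent $i$ is $u_i+\nu_i$ with fresh noise. Put $\bar u=\frac1n\sum_iu_i$. A point $z$ *hits* the stage if $\|z-\bar u\|<1/5$.

**Lemma 1 (Hard stage).**

(a) *We have $\|\bar u\|\le9$ and $\|u_i-\bar u\|\le11\lambda$. The law of $\delta k^{-1/2}\nu_i$ is in $\mathcal N_i$.*

(b) *A point independent of one of the keys hits with probability at most $1/D$.*

(c) *Suppose a protocol of cost at most $B$ observes stage samples and then names $M'$ points. With probability at least $1/8$, none of them hits.*

*Proof.* The key part of $\bar u$ is $(e_\kappa,e_{\kappa'})$. Hence $\|\bar u\|^2\le64+2$ and $\|u_i-\bar u\|\le\lambda+7\sqrt2\le11\lambda$. The noise claim is Assumption 3 with $k$ embeddings of norm $1/k$. Part (b) holds because balls of radius $1/5$ around distinct basis vectors are disjoint.

For (c), let $\mathcal H$ consist of the transcript, the protocol's coins, and the keys. Sampling decisions depend only on earlier observations and coins, so the likelihood factors over the $k$ instances. They are therefore independent given $\mathcal H$. Let

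$$q_l=\min_z\Pr(\|z-\bar\mu^l\|>\delta\mid\mathcal H).$$

The prior is finite, so the minimum is attained measurably. A protocol for instance $l$ alone can simulate the other instances and output the minimizer. Thus $\mathbb Eq_l\ge1/3$. The average $\bar q$ of the $q_l$ lies in $[0,1]$, so $\Pr(\bar q\ge1/6)\ge1/5$.

Condition on $\mathcal H$ with $\bar q\ge1/6$, and fix a named point. Multiply its first $k$ components by $\delta\sqrt k$, and let $X$ count those farther than $\delta$ from the corresponding $\bar\mu^l$. A hit requires $X<k/25$. Independence gives

$$\Pr(X<k/25\mid\mathcal H)\le2^{k/25}\prod_l(1-q_l/2)\le2^{k/25}e^{-k/12}\le e^{-k/20}\le\frac1{4M'} .$$

All points therefore miss with probability at least $\frac15\cdot\frac34\ge\frac18$. ∎

## B The Optimization Lower Bound

### B.1 A chain of stages

Draw $T$ independent stages $(u_i^j,\nu_i^j)$. Write $x=(x^1,\dots,x^T)$, and say that $x$ *hits block $j$* if $x^j$ hits stage $j$. Suppose first that $T\ge2$, so $r$ is finite.

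Fix the following smooth maps.

- The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/4]$, and vanishes on $[1,\infty)$.
- The function $\psi$ is nondecreasing, vanishes exactly on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- The radial map $\varphi$ is the identity on the ball of radius $10$. It satisfies $\|\varphi\|\le11$, $\|D\varphi\|\le1$ and $\|D^2\varphi\|\le C$.

For $\varphi$, take a smooth radial profile with slope in $[0,1]$ that is constant beyond radius $11$. Define

$$a_j=\chi(25\|x^j-\bar u^j\|^2),\qquad g_j=\psi(a_j),\qquad g_0=1,\qquad w_j=\psi\Big(1-\sum_{l\ge j}a_l\Big),$$

$$F(x)=\tfrac12\|x\|^2-\sum_{j=1}^Tg_{j-1}\big[\langle\bar u^j,\varphi(x^j)\rangle+99\big],$$

$$F_i(x)=F(x)-\sum_{j=1}^Tg_{j-1}w_j\langle u_i^j-\bar u^j,\varphi(x^j)\rangle .$$

The $F_i$ average to $F$. Let $\Phi_j(x)=g_{j-1}(x)\varphi(x^j)$. Let $j(x)$ be one plus the index of the last block that $x$ hits, with $j(x)=1$ if it hits none.

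**Lemma 2 (Properties of the chain).** *There is a universal $C_1\ge11$ such that the following hold.*

(a) *$F(0)-\inf F\le198T$.*

(b) *Each $F_i$ is $C_1\lambda$-smooth, $\|\nabla F_i-\nabla F\|\le C_1\lambda$, and $\|D\Phi_j\|\le C_1$.*

(c) *If $x$ does not hit block $T$, then $\|\nabla F(x)\|\ge1/10$.*

(d) *If $j(x)=j\le T$, then $\nabla F_i(x)=V_{i,j}(x)-D\Phi_j(x)^\top u_i^j$, where the maps $V_{i,j}$ and $\Phi_j$ depend only on stages $1,\dots,j-1$.*

*Proof.* (a) Each bracket in $F$ lies in $[0,198]$.

(b) Each summand of $F$ has bounded Hessian and involves at most two consecutive blocks. Summing the even and odd terms separately shows that $F$ is $C$-smooth. The bound on $D\Phi_j$ follows from the product rule.

At any $x$, at most one product $g_{j-1}w_j$ is nonzero. Indeed, if $j<j'$ and $g_{j'-1}\ne0$, then $a_{j'-1}>1/2$ and so $w_j=0$. Where the product vanishes, its derivatives vanish too, because $\psi$ is flat on its zero set.

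Where the product is nonzero, $\sum_{l\ge j}a_l<1/2$. A nonnegative function with bounded Hessian satisfies $\|\nabla a_l\|^2\le Ca_l$, and the $a_l$ depend on disjoint blocks. So $\sum_{l\ge j}a_l$ has bounded gradient and Hessian there. With $\|u_i^j-\bar u^j\|\le11\lambda$, this bounds the gradient and Hessian of $F_i-F$ by $C\lambda$.

(c) Let $j$ be the first index with $\|x^j-\bar u^j\|>1/10$. Then $g_{j-1}=1$ and

$$\nabla_{x^j}F=x^j-D\varphi(x^j)^\top\bar u^j-b\,\nabla_{x^j}g_j$$

for some $b\ge0$. The vector $-\nabla_{x^j}g_j$ is a nonnegative multiple of $x^j-\bar u^j$. If $\|x^j\|\le10$, the display is therefore $x^j-\bar u^j$ times a factor of at least one. If $\|x^j\|>10$, then $\nabla g_j=0$ and the norm is at least $10-9$.

(d) For $l\ge j$, both $a_l$ and $\nabla a_l$ vanish at $x$. Terms with index above $j$ contribute nothing, and terms with index below $j$ involve only earlier stages. Also $w_j=1$ and $\nabla w_j=0$, so the two terms with index $j$ contribute $-D\Phi_j^\top u_i^j$. ∎

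The oracle answers a query $x$ of agent $i$, when $j=j(x)\le T$, by

$$V_{i,j}(x)-D\Phi_j(x)^\top(u_i^j+\nu_i^j). \tag{4}$$

It returns the exact gradient when $j(x)=T+1$.

**Scaling.** Put $\alpha=\delta/(200C_1\sqrt k)$ and $\ell=C_1\lambda\alpha/L$. Define $f_i(x)=\alpha\ell F_i(x/\ell)$, and multiply the replies by $\alpha$. By Lemma 2, each $f_i$ is $L$-smooth and the heterogeneity is at most $C_1\lambda\alpha\le r$. The gap is at most $198T\alpha\ell\le Tr\delta/L\le\Delta$. The noise is a linear contraction of $\delta k^{-1/2}\nu_i^j$, so it is admissible.

**The case $T=1$.** Use $F_i(x)=\frac12\|x\|^2-\langle u_i^1,x\rangle$, the reply $x-u_i^1-\nu_i^1$ at every point, and $\ell=\alpha/L$. The gap is at most $41\alpha^2/L\le\Delta$. The heterogeneity is at most $11\lambda\alpha\le r$, the noise is admissible, and Lemma 2(c) still holds.

In both cases we have a prior on finitely many admissible problems. We work in the unscaled variables from now on. For $C$ large in Theorem 1, $\alpha/200>\varepsilon$. By Lemma 2(c), a protocol therefore fails on some member of the family whenever

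$$\Pr(\text{the output does not hit block }T)\ge1/20. \tag{5}$$

### B.2 Proof of Theorem 1

Take $A,A'$ to be a partition of the agents into sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Consider a protocol with at most $M$ queries and cost at most $TB/40$. By truncation, we may assume it obeys these limits whatever replies it receives. Treat its output as one more query, made in a final free round. Order the queries of each round agent by agent.

**Truncated runs.** Let *run $j$* be the execution in which (4) is used with $j(x)$ computed only from blocks below $j$. Couple all runs through the same coins and noise draws. Three facts follow from Lemma 2(d).

- Run $j$ does not depend on stages above $j$.
- It depends on stage $j$ only through stage samples. For $j\ge2$, it uses one only when a query hits block $j-1$.
- It agrees with the real run up to and including the first query that hits a block of index at least $j$.

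Let $t_j$ be the round of that query in the real run, or $\infty$ if there is none. Let $s_j$ be the first round of run $j$ in which block $j-1$ is hit. Set $t_0=s_1=1$. The value of $s_j$ and all earlier rounds of run $j$ are independent of stage $j$.

**At most one new block per round.** Suppose $t_{j+1}=t_j<\infty$ for some $1\le j<T$. Then a query of run $j+1$, made no later than round $s_{j+1}$, hits a block of index at least $j+1$.

In those rounds, the queries of agent $i$ depend on stage $j+1$ only through its own samples. They are therefore independent of the key held by the other half, and of all later stages. Apply Lemma 1(b) and a union bound over $j$, agents, queries and blocks. Except with probability $nM'T^2/D=1/400$, the finite values among $t_1,\dots,t_T$ are strictly increasing.

**Many stages are expensive.** The *window* of run $j$ is the longest sequence of consecutive rounds that starts at $s_j$ and has total cost at most $B$. It is empty if $s_j=\infty$. Let $\mathcal G_j$ be the event that no query in the window hits block $j$.

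An estimation protocol for stage $j$ can draw the earlier stages itself and simulate run $j$ for free until a sample of stage $j$ is first needed. It then buys the rounds of the window, answers queries by (4), and names the $j$-th blocks of those queries. Lemma 1(c) gives $\Pr(\mathcal G_j)\ge1/10$.

Let $Z$ count the events $\mathcal G_j$ that occur. Since $Z\le T$ and $\mathbb EZ\ge T/10$,

$$\Pr(Z\ge T/20)\ge1/19. \tag{6}$$

**Conclusion.** Suppose that $t_1<\dots<t_T<\infty$. The first hit of index at least $j$ is then on block $j$, and so $s_j=t_{j-1}$. On $\mathcal G_j$, rounds $t_{j-1},\dots,t_j$ cost more than $B$. Each round lies in at most two of these ranges. If also $Z\ge T/20$, the total cost exceeds $TB/40$, which is impossible.

Hence $t_T=\infty$ with probability at least $1/19-1/400\ge1/20$, which is (5). It follows that

$$\mathrm{Opt}_M(\varepsilon)\ge\frac{TB}{40}\ge\frac1{120}\Big(1+\frac{L\Delta}{r\delta}\Big)B .$$

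Let $B\uparrow\mathrm{Est}(\delta;r)$ and take the supremum over $r$. ∎

## C Finite-Time Guarantee for Algorithm 1

**Lemma 3 (Refinement).** *Let $I\ge0$ be an integer and $\beta\in(0,1/2]$. Suppose an instance has spread at most $r$ and $\|\bar\mu\|\le8\cdot2^I\delta$. Then $\bar\mu$ can be estimated within $3\delta$, with failure probability at most $(I+1)\beta$, using $C(I+1)\log(1/\beta)$ calls to an estimator for (1).*

*Proof.* Start from the center $z=0$. For $l=I,\dots,0$, replace each sample $Y$ by $2^{-l}(Y-z)$. If $\|\bar\mu-z\|\le8\cdot2^l\delta$, the new instance satisfies (1), and its noise is admissible by Assumption 3.

Run the estimator $\lceil18\log(1/\beta)\rceil$ times. By Hoeffding's inequality, more than half of the outputs are within $\delta$ of the target, except with probability $\beta$. Choose an output within $2\delta$ of more than half of the outputs, as in Hsu & Sabato (2016), or the first output if there is none. On the good event, the chosen output is within $3\delta$ of the target.

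Undoing the transformation gives a new center with error at most $3\cdot2^l\delta\le8\cdot2^{l-1}\delta$. This is the condition needed at the next scale. ∎

Given a finite family of optimization problems, each call faces finitely many instances. We use an estimator for those that satisfy (1). Its outputs may be taken from a finite set, with one representative for each subset of instances on which an output is correct. All iterates then range over a finite set, so these choices are measurable.

*Proof of Theorem 2.* Every iterate satisfies $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}+KL\eta\le K\varepsilon$. We may therefore use Lemma 3 throughout with $I=O(J)$ and $\beta=1/(4K^2(I+1))$.

At step $t$, the local means are $\frac12(\nabla f_i(x_t)-\nabla f_i(x_{t'}))$. Their norms are at most $2^j\varepsilon/4$, so by Assumption 1 their spread is at most $r_j$. The noise $\frac12(\xi-\xi')$ is admissible. An estimator round $h$ is carried out as two rounds $h$, one at each point, which doubles its cost.

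With probability at least $1-1/(4K)$, all refinements succeed. Each $v_t$ is the sum of $v_0$ and at most $J$ increments, so on this event

$$\|v_t-\nabla f(x_t)\|\le6(J+1)\delta=\varepsilon/8 .$$

For any vectors $g,v$, we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|g-v\|$. Define $x_K$ by one further step and sum the smoothness inequality along the path:

$$\frac1K\sum_{t<K}\|\nabla f(x_t)\|\le\frac\Delta{K\eta}+\frac\varepsilon4+\frac{L\eta}2\le\frac{3\varepsilon}4 .$$

The failure event adds at most $\varepsilon/4$ to the expectation.

Level $j$ is used $K/2^{j+1}\le4L\Delta/(\varepsilon r_j)$ times, and $\delta\le r_j\le\zeta$. Taking estimators whose costs approach $\mathrm{Est}$ gives

$$\mathrm{Opt}(\varepsilon)\le CJ^2\Big[\mathrm{Est}(\delta;\zeta)+\frac{4\delta}\varepsilon\sum_{j<J}\frac{L\Delta}{r_j\delta}\mathrm{Est}(\delta;r_j)\Big]\le2CJ^2\,\Gamma(\delta).\qquad∎$$

## D Peer-to-Peer Networks

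We use the ball-growing argument of Awerbuch (1985).

**Lemma 4 (Two distant groups).** *If $R>0$, there are two sets of at least $n/8$ agents each whose distance exceeds $b=R/(1+\log_2n)$.*

*Proof.* Pick a remaining agent, and consider balls of remaining agents around it. Take the least integer $l\ge0$ for which the ball of radius $(l+1)b$ has at most twice the size of the ball of radius $lb$. Then $l\le\log_2n$. Keep the inner ball as a cluster, remove the outer ball, and repeat.

The clusters are more than $b$ apart and cover at least $n/2$ agents. Each has radius below $R$, and so has fewer than $n/4$ agents. Assign each cluster in turn to the smaller of two groups. The final sizes differ by less than $n/4$, so both are at least $n/8$. ∎

*Proof of Theorem 3.* Agent $o$ can direct any round $h$ of Algorithm 1 in time $2c(h)$. This gives the upper bound.

For the lower bound, use the construction and truncated runs of Appendix B with the cost (3). Now $t_j$ and $s_j$ denote launch times, with $t_0=s_1=0$. Treat the output as a query launched at the deadline. For a length $\omega$ chosen below, let $\mathcal G_j$ be the event that no query launched in run $j$ during $[s_j,s_j+\omega]$ hits block $j$.

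No sample of stage $j$ is requested before $s_j$. By the triangle inequality, a query of agent $u$ in this window depends on stage $j$ only through samples delivered to agents within distance $\omega$ of $u$. Agent $i$ receives at most $\lfloor\omega/\tau_i\rfloor$ such samples in the window.

*Case $B\ge4R$.* Take $\omega=B/4$ and $A=A'=\{i:\rho_i\le R\}$. An agent with $\rho_u>2\omega$ is farther than $\omega$ from every key holder. By Lemma 1(b), these agents hit block $j$ in the window with total probability at most $nM'/D$.

The queries of all other agents in the window can be simulated from one round with $h_i=\lfloor\omega/\tau_i\rfloor\mathbf 1_{\rho_i\le3\omega}$. That round costs at most $4\omega=B$. Lemma 1(c) gives $\Pr(\mathcal G_j)\ge1/8-1/400\ge1/10$.

*Case $B<4R$.* Take $A,A'$ from Lemma 4 and $\omega=b/2$. No agent is within distance $\omega$ of both sets. Lemma 1(b) gives $\Pr(\mathcal G_j)\ge1-1/400$.

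In both cases, $\omega\ge B/(8(1+\log_2n))$ and (6) holds. Run $j$ is independent of later stages. So, except with probability $1/400$, no run $j$ hits a block above $j$. On this event, if $t_T$ is finite, then $s_j=t_{j-1}$ for every $j$, and $\mathcal G_j$ implies $t_j>t_{j-1}+\omega$.

A protocol with deadline at most $T\omega/20$ therefore satisfies (5). Taking suprema over $B$ and $r$ completes the proof. ∎

## E Estimation Costs under Heavy-Tailed Noise

Write $q=p/(p-1)$ and $N_\delta=(\sigma/\delta)^q$. Implicit constants in this appendix depend only on $p$. For independent centered random vectors, we use the von Bahr–Esseen inequality

$$\mathbb E\Big\|\sum_lY_l\Big\|^p\le2^p\sum_l\mathbb E\|Y_l\|^p. \tag{7}$$

It follows by symmetrization; see the proof of Lemma 2 in Anonymous (2026).

**Lemma 5 (Two estimation lower bounds).** *Consider a protocol that succeeds on the instances satisfying (1).*

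(a) *Let $U$ be a set of $k$ agents, and suppose $r\ge3\delta n/k$ or $k=n$. On some run, the protocol draws at least one sample, and at least a constant times $(k/n)^qN_\delta$ samples, from $U$.*

(b) *If $r\ge18\delta$, then on some run it queries $\Omega(\min\{n,r^2/\delta^2\})$ distinct agents.*

*Proof.* In each part, we give a finite family split into two hypotheses with averages $0$ and $3\delta$. Success requires total variation at least $1/3$ between the transcripts.

(a) We use the two-point laws of Anonymous (2026). Put $a=3\delta n/k$ and $\pi=\min\{1,(2^{1/p}a/\sigma)^q\}$. Under the first hypothesis, all samples are zero. Under the second, samples from $U$ equal $a/\pi$ with probability $\pi$ and are zero otherwise. The central $p$-th moment is zero if $\pi=1$, and is at most $2\pi^{1-p}a^p=\sigma^p$ otherwise. With at most $Q$ samples from $U$, the total variation is at most $Q\pi$.

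(b) This is the sampling bound of Canetti et al. (1995); we include the argument. Let $k=\lfloor n/2\rfloor$, $m=\lceil3\delta n/r\rceil\le k$ and $a=3\delta n/(2m)$. Give $2k$ agents noiseless values $\pm a$, and give any remaining agent zero. The positive values occupy a uniformly random set of size $k$ or $k+m$. The spread is at most $2a\le r$.

After at most $k/4$ of these agents have been read, the next is positive with probability in $[1/4,3/4]$ under the first hypothesis. Under the second, this probability changes by at most $m/k$. Each new agent thus adds at most $16m^2/(3k^2)$ to the KL divergence. By Pinsker's inequality, at least $\min\{k/4,\,k^2/(24m^2)\}$ agents must be read. ∎

*Proof of Corollary 1.* Allowed rounds cost $1$, and all other rounds cost $\infty$. We claim that

$$\mathrm{Est}(\delta;r)\asymp1+\frac{\min\{n,r^2/\delta^2\}}s+\frac{N_\delta}{sH}. \tag{8}$$

Lemma 5 gives the lower bound.

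For the upper bound, choose $n'=\min\{n,\max\{s,\lceil36r^2/\delta^2\rceil\}\}$ agents uniformly without replacement. Take $m=1+\lfloor12^qN_\delta/n'\rfloor$ samples from each, and average them. Subsampling contributes expected error at most $\delta/6$. By (7), so does the noise. Markov's inequality gives success probability at least $2/3$, and the protocol takes $\lceil n'/s\rceil\lceil m/H\rceil$ rounds. This proves (8).

Substitute (8) into (2). The product $(\delta/r)\min\{n,r^2/\delta^2\}$ is largest at $r=\min\{\zeta,\delta\sqrt n\}$. A protocol within the displayed budget makes at most $M$ queries, so Theorems 1 and 2 give the result. ∎

*Proof of Corollary 2.* Put $z_i=\rho_i+\tau_i$. Let $z_{(k)}$ and $\tau_{(k)}$ be the $k$-th largest entries of $z$ and $\tau$.

*Lower bound on $\Gamma$.* Take $r=3\delta n/k$. Apply Lemma 5(a) first to the $k$ agents with largest $z_i$, and then to the $k$ agents with largest $\tau_i$. A protocol of cost $B$ draws at most $kB/\tau_{(k)}$ samples from the latter set. Thus, for every $k$,

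$$\Gamma(\delta)\gtrsim\Big(1+\frac{L\Delta}{\delta^2}\frac kn\Big)\Big[z_{(k)}+\frac{N_\delta}n\Big(\frac kn\Big)^{q-1}\tau_{(k)}\Big].$$

Summing the harmonic series shows that every nonnegative vector $y$ satisfies

$$\mathsf P_a(y)\le(1+\log n)^{1/a}\max_k\,(k/n)^{1/a}y_{(k)}.$$

Since $1/(q-1)=p-1$, maximizing each term over $k$ gives the four terms of the corollary, up to powers of $\log n$.

*Upper bound on $\Gamma$.* Let $k=\lfloor n\delta/(72r)\rfloor$. Omit the $k$ agents with largest $z_i$ and the $k$ agents with largest $\tau_i$, and estimate their means by zero. Since $\|\mu_i\|\le9r$, this causes error at most $\delta/4$.

Give each remaining agent $1+\lfloor t/\tau_i\rfloor$ samples, and use its sample mean. By (7), the noise in the overall average has $p$-th moment at most

$$2^p\sigma^pn^{-p}t^{1-p}\sum_{l>k}\tau_{(l)}^{p-1}.$$

Choose $t$ to make this $(\delta/4)^p$, or take $t=0$ if $\sigma=0$. Markov's inequality gives

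$$\mathrm{Est}(\delta;r)\lesssim z_{(k+1)}+\frac{N_\delta}{n^q}\Big(\sum_{l>k}\tau_{(l)}^{p-1}\Big)^{1/(p-1)}. \tag{9}$$

The right side is largest at $k=0$, where it gives the first two terms of the corollary.

For the remaining terms, we have $\delta/r\le72(k+1)/n$ and $(k+1)z_{(k+1)}\le n\mathsf P_1(z)$. Put $W=\sum_i\tau_i^{1/q}$. Then $\tau_{(l)}\le(W/(k+1))^q$ for $l>k$, and so

$$\Big(\sum_{l>k}\tau_{(l)}^{p-1}\Big)^{1/(p-1)}\le\frac{W^q}{k+1}=\frac{n^q\,\mathsf P_{1/q}(\tau)}{k+1}.$$

Together with (9), this gives

$$\frac\delta r\,\mathrm{Est}(\delta;r)\lesssim\mathsf P_1(z)+\frac{N_\delta}n\mathsf P_{1/q}(\tau).$$

These estimates determine $\Gamma$ up to powers of $\log n$, and Theorem 3 completes the proof. ∎
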